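# A Short Proof of the Overcompleteness Bounds for Universal Sparse Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sufficiently redundant dictionary approximates every signal with a few of its atoms. Mulayoff and Michaeli quantified this by closed-form lower and upper bounds on the required redundancy, in the worst case and in the average case. We give a short, self-contained proof of all four of their theorems, with the same or better constants. Both lower bounds follow from enclosing a cone in an ellipsoid. The worst-case upper bound follows from a crude form of Rogers' covering argument. For the average-case upper bound, one convexity inequality replaces the representation error by a weighted average of minima of uniform variables. This removes the auxiliary results on which the original derivation rests, and gives a simpler bound on the success probability that holds at every sparsity and error level.

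*Index Terms:* Covering, high dimensional geometry, overcomplete dictionaries, sparse approximation.

## I. Introduction

Many methods in signal processing describe a signal by a few vectors, called atoms, taken from a fixed dictionary [1]. The larger the dictionary, the more signals have such a description. Beyond some size all signals have one, so that the dictionary becomes a general-purpose transform and is of no further use as a prior.

This paper concerns the size at which that happens. How many atoms $n$ are needed to approximate all, or almost all, signals in $\mathbb R^d$ with $k$ atoms and relative error $\varepsilon$? Mulayoff and Michaeli [2] answered this with four explicit bounds. When $k$ divides $d$ and $\varepsilon^2<1-k/d$, these give $n/d\approx(1/\varepsilon)^{d/k-1}$ up to factors polynomial in $d/k$. Our aim is a simpler proof that loses nothing in any of the four.

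Related estimates appeared earlier. In [3] and [4], the mean squared error of any dictionary was bounded from below, using rate distortion theory and spherical volumes, respectively. In [5], an upper bound was obtained by successive refinement, but only asymptotically and for exponentially large dictionaries.

For $k=1$ the problem is that of covering a sphere by antipodal pairs of caps, so a proof must contain some covering argument. The classical one, due to Rogers [6], [7], places caps at random and then fills the holes. It was refined in [8], [9], and greedy alternatives were given in [10], [11].

The only proof of the four bounds that we know is that of [2]. We keep its union bound, its block-diagonal dictionaries and its use of Cantelli's inequality, and we simplify the rest in three ways.

1. The lower bounds in [2] use the beta law of a random projection and a tail bound from [12]. We get the same estimate as the volume of an ellipsoid. This adapts the familiar device of enclosing the cone over a cap in a ball [13], [14].

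2. The worst-case upper bound in [2] quotes the covering theorem of [8]. Counting lines rather than points saves a factor of two. With this much room, Rogers' argument needs no tuning and can be given in full in two paragraphs.

3. The average-case analysis is the longest part of [2]. It identifies the least favorable signal distribution, proves an independence property by characteristic functions, and bounds the mean and variance of a block's error by separate lemmas. We instead fix the signal and randomize the dictionary. We then apply the distribution function of a single atom's squared error to the *total* squared error. By convexity, only the first two moments of a minimum of uniform variables are needed. Convex transformations are a classical way to bound the mean of an order statistic [15], [16], and such a bound is used in [2]. Here the transformation is applied across the blocks before any expectation is taken, so it controls the fluctuations as well.

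Besides elementary calculus and probability, we use only Stirling's formula and the inequalities of Jensen and Cantelli.

Section II states the theorems and compares them with those of [2]. Section III proves them, with two short computations placed in the appendices. Section IV evaluates the bounds in an example.

## II. Main Results

Throughout, $1\le k<d$ and $0<\varepsilon<1$, and logarithms are natural.

**Definition 1 (Representation error).** For a dictionary $\Phi\in\mathbb R^{d\times n}$ and a signal $x\ne0$, let
$$
\epsilon(x,\Phi)=\min_{\|\alpha\|_0\le k}\frac{\|x-\Phi\alpha\|}{\|x\|},
$$
where $\|\alpha\|_0$ is the number of nonzero entries of $\alpha$. We set $\epsilon(0,\Phi)=0$.

By scale invariance, it suffices to consider unit vectors $x$. The sparsity factor, the overcompleteness ratio and the block length are
$$
s=\frac kd,\qquad o=\frac nd,\qquad m=\left\lceil\frac1s\right\rceil\ge2 .
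$$
The lower and upper bounds are expressed through the two quantities
$$
L=c_1\,s^{3/2}\Big(\frac1\varepsilon\Big)^{\frac1s-1},\qquad\text{where}\quad c_1=\frac1e\sqrt{\frac{(1-s)^{1/s-1}}{1-\varepsilon^2}},
\tag{1}
$$
$$
M=\sqrt{\frac{\pi m}{2}\Big(1-\varepsilon^2\,\frac{m-1}{m+1}\Big)}\;\Big(\frac1\varepsilon\Big)^{m-1}.
\tag{2}
$$
The theorems are numbered as in [2].

### A. Worst-case analysis

**Definition 2 (Universal dictionary).** A dictionary $\Phi$ is *universal* if $\epsilon(x,\Phi)\le\varepsilon$ for all $x\in\mathbb R^d$. The smallest overcompleteness of a universal dictionary is denoted by $o^\dagger$.

**Theorem 1 (Worst-case lower bound).** *If $\varepsilon^2<1-s$, then $o^\dagger\ge L$, and the constant in (1) satisfies $c_1\ge e^{-3/2}$. If $\varepsilon^2\ge1-s$, then $o^\dagger=1$.*

**Theorem 2 (Worst-case upper bound).** *For all $k<d$ and $\varepsilon\in(0,1)$,*
$$
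o^\dagger\le2(\log m+2)\,M .
\tag{3}
$$

The corresponding bound in [2] is stated for $s\le1/3$. It equals the right side of (3) multiplied by
$$
1+\frac{\log\log m}{\log m}+\frac{\sqrt e}{m}>1,
$$
and therefore follows from (3), whether or not $k$ divides $d$. If (3) is written in the form $c_2\log(m)\sqrt m\,\varepsilon^{1-m}$ used there, then $c_2<7.1$ for $m\ge3$, in place of $c_2\le12$.

### B. Average-case analysis

**Definition 3 (Optimal success probability).** Let
$$
\mathcal P^*=\inf_\Omega\ \sup_{\Phi\in\mathbb R^{d\times n}}\ \mathbb P_{x\sim\Omega}\big(\epsilon(x,\Phi)\le\varepsilon\big),
$$
where $\Omega$ ranges over all distributions on $\mathbb R^d$. For fixed $s$ and $\varepsilon$, let $o^*$ be the infimum of the numbers $o>0$ for which $\mathcal P^*\to1$ as $d\to\infty$, with $k=sd$ an integer and $n=\lfloor od\rfloor$.

We write $\mathcal S(t)=-t\log t-(1-t)\log(1-t)$ for the binary entropy. The Kullback–Leibler divergence between the Bernoulli laws with parameters $1-s$ and $\varepsilon^2$ is
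$$
\mathcal H=s\log\frac{s}{1-\varepsilon^2}+(1-s)\log\frac{1-s}{\varepsilon^2}.
$$
It is positive unless $\varepsilon^2=1-s$.

**Theorem 3 (Average-case lower bound).** *Let $\varepsilon^2<1-s$. Then $o^*\ge L$, and in fact $\mathcal P^*\to0$ for every $o<L$. Moreover, in every dimension and for every $n>k$,*
$$
\mathcal P^*\le\frac{\exp\left\{-d\left(\frac12\mathcal H-o\,\mathcal S(s/o)\right)\right\}}{\sqrt{2\pi ds\,(1-s/o)}} .
\tag{4}
$$

For the last theorem, let $F(t)=I_t(\frac{m-1}2,\frac12)$, where $I$ is the regularized incomplete beta function. That is, $F$ is the distribution function on $[0,1]$ with
$$
F'(t)\propto t^{(m-3)/2}(1-t)^{-1/2}.
\tag{5}
$$

**Theorem 4 (Average-case upper bound).** *For all $s$ and $\varepsilon$,*
$$
o^*\le\frac{s}{F(\varepsilon^2)}\le sM .
\tag{6}
$$
*Moreover, in every dimension, if $o\ge s/F(\delta^2)$ for some $\delta\in(0,\varepsilon)$, then*
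$$
\mathcal P^*\ge1-\frac{c}{c+d},\qquad\text{where}\quad c=\frac{(m+2)\,\delta^4}{(\varepsilon^2-\delta^2)^2}.
\tag{7}
$$

Theorem 4 of [2] assumes $s=1/m$. In that case $sM$ is exactly its bound on $o^*$. Its second part also assumes $\varepsilon^2\le1/2$, and is (7) with $c$ replaced by
$$
c_5=(m+2)\,\frac{\varepsilon^4+(1-2\varepsilon^2)\,I_{1-2\varepsilon^2}\big(\frac12,\frac{m-1}2\big)^{o/s}}{(\varepsilon^2-\delta^2)^2}.
$$
Since $c_5>c$, it follows from (7). Under the same assumptions, Lemma 2(b) below gives the estimate $s/F(\delta^2)=\Theta(s^{1/2}\delta^{1-1/s})$ that accompanies that statement.

## III. Derivations

The lower bounds rest on one volume comparison and the upper bounds on one construction. We describe both before turning to the individual theorems.

**Lemma 1 (Neighborhood of a subspace).** *Let $\varepsilon^2<1-s$, and let $\psi$ be a $k$-dimensional subspace of $\mathbb R^d$. The fraction of the unit sphere within distance $\varepsilon$ of $\psi$ is at most $e^{-d\mathcal H/2}$.*

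*Proof.* Write $x=u+v$ with $u\in\psi$ and $v\perp\psi$. The fraction in question equals the fraction of the unit ball on which $\|v\|\le\varepsilon\|x\|$. Put $a=s/(1-\varepsilon^2)$ and $b=(1-s)/\varepsilon^2$, so that $a<1<b$. On that part of the ball,
$$
a\|u\|^2+b\|v\|^2=a\|x\|^2+(b-a)\|v\|^2\le a+(b-a)\varepsilon^2=1 .
$$
It therefore lies in an ellipsoid whose volume, relative to the ball, is $a^{-k/2}b^{-(d-k)/2}=e^{-d\mathcal H/2}$. ∎

Any $k$ atoms lie in a $k$-dimensional subspace, and (1) can be rewritten as $L=(s/e)\,e^{\mathcal H/(2s)}$. Hence, if $\varepsilon^2<1-s$, $n\ge k$ and $x$ is uniform on the sphere, every dictionary satisfies
$$
\mathbb P\big(\epsilon(x,\Phi)\le\varepsilon\big)\le\binom nk e^{-d\mathcal H/2}\le\Big(\frac{en}k\Big)^ke^{-d\mathcal H/2}=\Big(\frac oL\Big)^k .
\tag{8}
$$

For the construction, note that $k(m-1)<d\le km$. Take a $km\times d$ matrix $Q$ with orthonormal columns, and $k$ finite families of lines through the origin of $\mathbb R^m$. Let $\Phi_i$ have one column spanning each line of the $i$th family, and set
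$$
\Phi=Q^T\operatorname{diag}(\Phi_1,\dots,\Phi_k).
\tag{9}
$$
Given a unit vector $x$, split $y=Qx$ into blocks $y_1,\dots,y_k\in\mathbb R^m$ and put $\gamma_i=\|y_i\|^2$. Let $W_i$ be the squared sine of the angle between $y_i$ and the nearest line of the $i$th family, with $W_i=0$ if $y_i=0$. Projecting each block onto its nearest line gives a vector $\hat y$. Then $Q^T\hat y$ is a combination of $k$ atoms, and $\|x-Q^T\hat y\|=\|Q^T(y-\hat y)\|\le\|y-\hat y\|$. Thus
$$
\epsilon^2(x,\Phi)\le\sum_{i=1}^k\gamma_iW_i,\qquad\sum_{i=1}^k\gamma_i=1 .
\tag{10}
$$

The angle between lines, taken in $[0,\pi/2]$, is a metric. Let $V(\theta)$ be the probability that a uniformly random line in $\mathbb R^m$ lies within angle $\theta$ of a fixed line. In polar coordinates, $V'(\theta)\propto\sin^{m-2}\theta$. Substituting $t=\sin^2\theta$ gives the density (5), so
$$
V(\theta)=F(\sin^2\theta).
$$
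The following estimates are proved in Appendix I.

**Lemma 2 (Neighborhood of a line).**

*(a) For $0\le\eta\le1$ and $0\le\theta\le\pi/2$, we have $V(\eta\theta)\ge\eta^{m-1}V(\theta)$.*

*(b) For $0<\varepsilon<1$, we have $\sqrt{m(1-\varepsilon^2)}\;\varepsilon^{1-m}\le1/F(\varepsilon^2)\le M$.*

### A. Worst-case lower bound

A nonzero vector orthogonal to all atoms has error $1$, so a universal dictionary has $n\ge d>k$. If $\varepsilon^2<1-s$, then (8) gives $1\le(o^\dagger/L)^k$, that is, $o^\dagger\ge L$. With $r=1/s-1$ we have $(1-s)^r=(1+1/r)^{-r}\ge e^{-1}$, whence $c_1\ge e^{-3/2}$.

If $\varepsilon^2\ge1-s$, the identity matrix is universal. Indeed, the $d-k$ coordinates of $x$ of smallest magnitude carry at most a fraction $1-s$ of $\|x\|^2$. This proves Theorem 1. ∎

### B. Worst-case upper bound

Put $\theta=\arcsin\varepsilon$, $p=V(\theta)=F(\varepsilon^2)$ and $\eta=1/(2m)$. Following Rogers, draw
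$$
N=\left\lceil\frac{2(m-1)\log(2m)}p\right\rceil
$$
independent uniform lines in $\mathbb R^m$. Let $R$ be the set of lines at angle greater than $(1-\eta)\theta$ from all of them. By Lemma 2(a),
$$
V((1-\eta)\theta)\ge(1-\eta)^{m-1}p\ge(1-(m-1)\eta)\,p\ge p/2 .
$$
The expected measure of $R$ is thus at most $e^{-Np/2}\le\eta^{m-1}$. Fix an outcome in which $R$ has measure at most $\eta^{m-1}$.

As long as some line is at angle greater than $\theta$ from all lines chosen so far, add it. The balls of radius $\eta\theta$ around the added lines are disjoint and lie in $R$. By Lemma 2(a), each has measure at least $\eta^{m-1}p$. The process therefore stops after at most $1/p$ additions. At that point every line is within angle $\theta$ of a family of size at most
$$
N+\frac1p\le\frac{2(m-1)\log(2m)+2}p\le\frac{2(m-1)(\log m+2)}p .
$$

Use this family for all blocks in (9), with any $Q$. Then $W_i\le\varepsilon^2$ for every signal, so $\Phi$ is universal by (10). Since $k(m-1)<d$ and $1/p\le M$, its overcompleteness is at most $2(\log m+2)M$. This proves Theorem 2. ∎

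### C. Average-case lower bound

Taking $\Omega$ uniform on the sphere shows that the bounds in (8) apply to $\mathcal P^*$ when $n\ge k$. When $n<k$, a single subspace contains all atoms, so $\mathcal P^*\le e^{-d\mathcal H/2}$. In either case $\mathcal P^*\to0$ for $o<L$.

For (4), we use Stirling's formula in the form $j!=\sqrt{2\pi j}\,(j/e)^je^{r_j}$, where $\frac1{12j+1}<r_j<\frac1{12j}$ [17]. For $n>k$ it gives
$$
\binom nk=\frac{e^{n\mathcal S(k/n)}}{\sqrt{2\pi k(1-k/n)}}\;e^{r_n-r_k-r_{n-k}} .
$$
The $r_j$ are positive and decreasing, so the last factor is less than $1$. Substituting into the first inequality of (8) proves Theorem 3. ∎

### D. Average-case upper bound

We measure the error of a block on a convex scale on which its moments are easy to find.

**Lemma 3 (Change of scale).** *Let $0<\delta<1$, and let $N\ge1$ be an integer with $(N+1)F(\delta^2)\ge1$. There exist a random family of $N$ lines in $\mathbb R^m$ with a rotation-invariant law, and a convex increasing function $G$ on $[0,1]$ with $G(0)=0$ and $G(\delta^2)=1$, such that*
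$$
\mathrm E\,G(W)\le1,\qquad\operatorname{Var}G(W)\le1 .
$$
*Here $W$ is the squared sine of the angle between a fixed line and the nearest line of the family.*

*Proof.* For $m\ge3$, take independent uniform lines and $G=F/F(\delta^2)$. The density (5) is increasing, so $G$ is convex. Since $F$ is the distribution function of the squared sine for one line, $F(W)$ is the minimum of $N$ independent uniform variables on $[0,1]$. Its mean is $\frac1{N+1}\le F(\delta^2)$, and its variance is $\frac{N}{(N+1)^2(N+2)}\le F(\delta^2)^2$. For $m=2$, equally spaced lines and a linear $G$ work, as shown in Appendix II. ∎

Suppose that $o\ge s/F(\delta^2)$, that is, $n/k\ge1/F(\delta^2)$. Then Lemma 3 applies with $N=\lfloor n/k\rfloor$. In (9), use $k$ independent copies of its random family. Independently, let $Q$ consist of the first $d$ columns of a uniformly random $km\times km$ orthogonal matrix. Append $n-kN$ arbitrary atoms.

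Fix a unit vector $x$ and put $Z=\sum_i\gamma_iG(W_i)$. If $\epsilon(x,\Phi)>\varepsilon$, then (10) and convexity give
$$
Z\ge G\Big(\sum_i\gamma_iW_i\Big)\ge G(\varepsilon^2)\ge\frac{\varepsilon^2}{\delta^2}.
\tag{11}
$$
The last step holds because $G(t)/t$ is nondecreasing.

The vector $y=Qx$ is uniform on the unit sphere of $\mathbb R^{km}$, so its blocks are almost surely nonzero. Given $Q$, the $\gamma_i$ are constants and the $W_i$ are independent copies of $W$. Hence $\mathrm E[Z\mid Q]=\mathrm E\,G(W)\le1$. Since this value does not depend on $Q$,
$$
\operatorname{Var}Z=\mathrm E\operatorname{Var}(Z\mid Q)\le\sum_{i=1}^k\mathrm E\,\gamma_i^2=k\,\frac{m(m+2)}{km(km+2)}\le\frac{m+2}d .
\tag{12}
$$
To evaluate $\mathrm E\,\gamma_i^2$, we used that the length and direction of a standard Gaussian vector $g\in\mathbb R^{km}$ are independent. This gives $\mathrm E\,\gamma_i^2=\mathrm E\|g_i\|^4/\mathrm E\|g\|^4$, where $g_i$ is the $i$th block of $g$.

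Cantelli's inequality states that $\mathbb P(Z\ge\mathrm EZ+t)\le\operatorname{Var}Z/(\operatorname{Var}Z+t^2)$ for $t>0$. Taking $t=\varepsilon^2/\delta^2-1$, we obtain from (11) and (12) that
$$
\mathbb P_\Phi\big(\epsilon(x,\Phi)>\varepsilon\big)\le\frac{m+2}{m+2+t^2d}=\frac c{c+d}.
$$
This holds for every $x$, so it also holds on average over any $\Omega$. By Fubini's theorem, some realization of $\Phi$ fails with $\Omega$-probability at most $c/(c+d)$. This proves (7).

Finally, let $o>s/F(\varepsilon^2)$. By continuity, $o>s/F(\delta^2)$ for some $\delta<\varepsilon$. Then (7) applies to $n=\lfloor od\rfloor$ for all large $d$, and $\mathcal P^*\to1$. Together with Lemma 2(b), this gives (6) and proves Theorem 4. ∎

## IV. Numerical Comparison

Simulations of sparse coding over random dictionaries can be found in [2], and we only evaluate the closed-form bounds at the parameters used there, $s=0.2$ and $\varepsilon^2=0.1$. The lower bound is $L\approx2.2$ and the average-case upper bound is $sM\approx54$, both as in [2]. The worst-case upper bound (3) is about $1950$, compared with about $3180$.

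## V. Conclusion

We derived the four overcompleteness bounds of [2] from a volume comparison, a simple covering argument and the convexity inequality (11). The shorter proof also improves the constants in (3) and (7), and removes the restrictions on $s$ and $\varepsilon$ from the upper bounds. The gap between the lower and upper bounds, which is polynomial in $1/s$ when $k$ divides $d$, remains.

## Appendix I: Proof of Lemma 2

Part (a) appears in [8], and the use of Jensen's inequality in part (b) follows [2, Appendix I]. Write
$$
V(\theta)=\kappa\,(m-1)\int_0^\theta\sin^{m-2}\phi\,d\phi,
$$
where $\kappa$ is the normalizing constant.

(a) In the integral for $V(\eta\theta)$, substitute $\phi=\eta\tau$ and use $\sin(\eta\tau)\ge\eta\sin\tau$, which holds by concavity.

(b) Let $u$ be a uniform unit vector in $\mathbb R^m$. Its first coordinate satisfies
$$
\mathrm E|u_1|=\int_0^{\pi/2}\cos\phi\;V'(\phi)\,d\phi=\kappa .
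$$
Hence $\kappa\le(\mathrm E\,u_1^2)^{1/2}=m^{-1/2}$. For a standard Gaussian vector $g\in\mathbb R^m$, we also have $\sqrt{2/\pi}=\mathrm E|g_1|=\kappa\,\mathrm E\|g\|\le\kappa\sqrt m$.

The substitution $\sin\phi=\varepsilon r$ gives
$$
F(\varepsilon^2)=\kappa\,\varepsilon^{m-1}\int_0^1\frac{(m-1)\,r^{m-2}}{\sqrt{1-\varepsilon^2r^2}}\,dr .
$$
The numerator is a probability density under which $r^2$ has mean $\frac{m-1}{m+1}$. The integral is therefore at most $(1-\varepsilon^2)^{-1/2}$ and, by Jensen's inequality, at least $(1-\varepsilon^2\frac{m-1}{m+1})^{-1/2}$. Combining these with the two bounds on $\kappa$ proves (b). ∎

## Appendix II: Proof of Lemma 3 for $m=2$

Take $N$ equally spaced lines in the plane, rotated by a uniformly random angle, and let $G(t)=t/\delta^2$. Then $W=\sin^2\phi$, where $\phi$ is uniform on $[0,\beta]$ and $\beta=\pi/(2N)$.

Since $F(\delta^2)=\frac2\pi\arcsin\delta$, the hypothesis gives
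$$
\delta\ge\sin\frac{\pi}{2N+2}\ge\frac{\sin\beta}{\sqrt2}.
$$
The second inequality is an equality for $N=1,2$. For $N\ge3$ it follows from the concavity of the sine, because $\frac N{N+1}\ge\frac34>\frac1{\sqrt2}$. Thus $0\le G(W)\le2$, and so $\operatorname{Var}G(W)\le\mathrm E(G(W)-1)^2\le1$.

For the mean, note that $\beta-\phi$ has the same law as $\phi$, and that
$$
\sin^2\phi+\sin^2(\beta-\phi)=1-\cos\beta\,\cos(\beta-2\phi)\le\sin^2\beta\le2\delta^2 .
$$
Taking expectations gives $\mathrm E\,G(W)\le1$. ∎

*Remark.* The derivation in [2] needs a separate argument for $s=1/2$ as well, since it uses the concavity of $t\mapsto I_t(\frac12,\frac{m-1}2)$, which fails for $m=2$. The argument above shows that the theorem stated there is nevertheless true in this case.
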